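# Pareto Rank: Minimal Sufficient Information for Continual Learning with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, the natural goal of a continual learner is to match joint training in hindsight. Nair, Eryilmaz and Liu achieve this for quadratic losses with a fixed set of running averages, and extend their method through quadratic upper bounds. They leave open what must be stored for a general loss. We answer this question at high accuracy for every bounded loss, convex or not. The answer is the *Pareto rank*, the smallest rank of a surrogate that tightly upper-bounds the Pareto front.

Suppose that an arbitrary randomized learner with $M\le 1/\eta$ bits of memory comes within $\eta^{40}$ of joint training on **two** tasks. We prove that $M/\log(1/\eta)+2$ running averages, stored in $4M+8\log(1/\eta)$ bits, then come within $12\eta$ of joint training on **any number** of tasks. A greedy procedure finds the statistics to be averaged from the loss alone. A polynomial accuracy requirement is necessary: at lower accuracy, a sequential learner can be exponentially smaller than every method that summarizes tasks separately.

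As applications, logistic regression and tanh networks of any fixed architecture on $D$ inputs need $\Theta(\log^{D+1}(1/\varepsilon))$ bits for error $\varepsilon$, while ReLU networks need $\varepsilon^{-\Theta(1)}$. For squared loss, error $o(1/M)$ is possible only if $O(M)$ fixed basis functions approximate the model class.

## 1 Introduction

A model that is updated on a stream of tasks cannot usually revisit all of its past data. Every *continual learning* (CL) method therefore decides what to remember. Replay methods keep examples (Chaudhry et al., 2019), regularization methods keep an approximation of the past loss (Kirkpatrick et al., 2017), and projection methods keep subspaces (Saha et al., 2021). Nothing in the problem restricts a learner to these choices.

Nair et al. (2026) recently studied this decision for conflicting tasks, which lack the common minimizer assumed by Peng et al. (2023). Their Pareto-minimal-forgetting continual learner (PMF-CL) stores a description of each task loss, called its *minimal sufficient information* (MSI). For quadratic losses in $d$ parameters, these descriptions add up to $O(d^2)$ numbers, however many tasks arrive. Other losses are replaced by quadratic upper bounds, which leaves a gap to joint training. The authors pose the identification of the MSI for arbitrary losses as an open challenge, and ask about deep networks.

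There are two reasons to doubt that this approach is the right one in general. First, a learner only has to output good models, so it might avoid describing the loss at all. Second, it may use randomness, discontinuous encodings and the order of the tasks, whereas PMF-CL only averages. We prove that at high accuracy these freedoms bring essentially no benefit. Our contributions are as follows.

- We define the **Pareto rank** $r(\eta)$ of a bounded loss. A version of PMF-CL attains error $2\eta$ with $O(r\log(r/\eta))$ bits, where $r=r(\eta)$, for any number of tasks (Theorem 4.1).
- Our main result is the **converse for all learners and all bounded losses** (Theorem 4.2). An accurate learner for two tasks forces the Pareto rank to be small. The proof gives a greedy procedure that identifies what to store.
- It follows that the exact method of Nair et al. extends precisely to the losses with $r(0)<\infty$. It also follows that memory $\mathrm{poly}(d,\log\frac1\varepsilon)$ is achievable if and only if the Pareto rank obeys such a bound (Corollary 4.3).
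- We show that **high accuracy is necessary** for the converse, through an exponential separation at low accuracy (Theorem 4.4).
- We determine the memory required by logistic regression and standard **neural networks** (Theorem 5.2). For squared loss, we prove a mean-square converse that already applies at error of order $1/M$ (Theorem 5.3).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 treats arbitrary losses, Section 5 treats regression and networks, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Knoblauch et al. (2020) show that exact CL can require perfect memory. Chen et al. (2022) construct hypothesis classes whose memory cost grows with the number of tasks. Bit lower bounds are also known for particular objectives, including support vector machines (Andoni et al., 2020) and protective regression updates (Xu, 2027). Learning from averaged features is a well-studied source of upper bounds (Huggins et al., 2017; Gribonval et al., 2021).

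The closest CL result is due to Jenkinson Alvarez (2026). It concerns regularized linear predictors with smooth convex residual losses and unrestricted data. In that setting, an exact learner with a continuous finite-dimensional state exists only for polynomial losses, and additive statistics are then optimal. That paper also gives a finite-bit law for ridge regression. Related rigidity holds for sufficient statistics (Koopman, 1936) and for order-invariant online updates (arXiv:2612.28764). Our converse assumes no exactness, convexity, smoothness, order invariance or continuity of the state.

Li et al. (2014) show that streaming algorithms which tolerate deletions can be replaced by linear sketches. This reduction depends on the stream model (Kallaugher and Price, 2020), and CL streams contain no deletions. Edmonds et al. (2022) characterize non-interactive locally private learning of binary classifiers by an approximate factorization norm. Like them, we reduce estimation to optimization, but for a different resource and for general losses.

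Our proofs use several known ideas. These are the envelope theorem (Milgrom and Segal, 2002), augmented indexing (Miltersen et al., 1998), barycentric spanners (Awerbuch and Kleinberg, 2008), reservoir sampling (Vitter, 1985), multiplicative weights (Freund and Schapire, 1999), and the conversion of a short message into a prior over models (Feldman and Xiao, 2015).

## 3 Continual Learning as a Finite-Memory Optimization Problem

**Notation.** A problem consists of a compact metric space $\mathcal W$ of models, a nonempty set $\mathcal Z$ of examples, and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ that is continuous in its first argument. Finite $\mathcal W$ is allowed. For a distribution $p$ on $\mathcal W$, write $\ell(p,z)=\mathbb E_{\theta\sim p}\ell(\theta,z)$.

All measures on $\mathcal Z$ are finitely supported. For a signed measure $\mu$, put
$$L_\mu(\theta)=\sum_z\mu(z)\ell(\theta,z).$$
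For $\mu\ge0$, let $|\mu|$ be its mass and let $\Phi(\mu)=\min_\theta L_\mu(\theta)$. We write $\log$ for the base-two logarithm.

### 3.1 Forgetting and Memory

Task $t$ is a dataset $\mathcal D_t$ of $n_t\ge1$ examples, with average loss $L_t$ and forgetting $F_t=L_t-\min L_t$. Put $N_k=n_1+\dots+n_k$. As in Nair et al. (2026), the target after $k$ tasks is the Pareto-optimal trade-off with preferences $n_t/N_k$.

**Definition 3.1 (Excess Forgetting).** Let $\mu$ be the empirical distribution of the pooled data of the first $k$ tasks. The *excess forgetting* of $\theta$ is
$$\sum_{t\le k}\frac{n_t}{N_k}F_t(\theta)-\min_{\theta'}\sum_{t\le k}\frac{n_t}{N_k}F_t(\theta')=L_\mu(\theta)-\Phi(\mu).$$

**Definition 3.2 (Memory).** An *$M$-bit learner* keeps a state in $\{0,1\}^M$ between tasks. At step $t$ it computes a new state and an output in $\mathcal W$ from the old state, $\mathcal D_t$, the numbers $t$ and $N_{t-1}$, and a random seed. It has *error* $\varepsilon$ if, on every fixed task sequence, each output has expected excess forgetting at most $\varepsilon$.

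Let $M_2(\varepsilon)$ be the least memory that achieves error $\varepsilon$ on sequences of two tasks. Let $M_\infty(\varepsilon)$ be the least that does so on sequences of all lengths.

Clearly $M_2\le M_\infty$. Computation, the seed and the two counters are free. Everything else carried between tasks counts as memory.

### 3.2 Upper-Bound Surrogates

A learner has no reason to remember the losses of a dominated model. The following definition therefore lets each model be replaced by one that is at least as good.

**Definition 3.3 (Pareto Rank).** An *$\eta$-tight surrogate of rank $r$* is a function
$$u(\theta,z)=c_0(z)+\sum_{i=1}^r w_i(\theta)c_i(z)$$
together with distributions $p_\theta$ on $\mathcal W$ such that
$$\ell(p_\theta,z)\le u(\theta,z)\le\ell(\theta,z)+\eta\qquad\text{for all }\theta,z.\tag{1}$$
The *Pareto rank* $r(\eta)$ is the least such $r$, and is infinite if there is none.

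Regard each example as a separate objective. Then (1) says that, in the sense of Pareto dominance, an $r$-dimensional affine space passes within $\eta$ of the convexified Pareto front.

A quadratic upper bound in $d$ parameters is a surrogate of rank at most $d(d+3)/2$, with $p_\theta$ the point mass at $\theta$. At the other extreme, $r(0)=0$ whenever one model minimizes the loss on every example, however complicated the loss is elsewhere.

## 4 PMF-CL for Arbitrary Losses

### 4.1 From a Surrogate to a Learner

For $\eta\le1$, Appendix A puts any surrogate of rank $r$ into the form
$$u(\theta,z)=u(\theta_0,z)+\sum_{i=1}^r a_i(\theta)\bigl(4\phi_i(z)-2\bigr),\qquad 0\le\phi_i\le1,\quad |a_i|\le2.\tag{2}$$
It then suffices to track the averages of the features $\phi_i$. Algorithm 1 does so with counters whose range does not grow with the stream.

> **Algorithm 1: PMF-CL for a finite-rank surrogate**
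>
> Set $B=\lceil(16r/\eta)^2\rceil$ and $m_1=\dots=m_r=0$. For each task $t$:
> 1. Let $\alpha=n_t/N_t$, and let $y_i$ be the mean of $\phi_i$ on $\mathcal D_t$.
> 2. Update $m_i\leftarrow\mathrm{Bin}(m_i,1-\alpha+\alpha y_i)+\mathrm{Bin}(B-m_i,\alpha y_i)$, using independent draws.
> 3. Choose $\hat\theta$ minimizing $\sum_i a_i(\theta)(4m_i/B-2)$ to within $\eta/2$.
> 4. Output a draw from $p_{\hat\theta}$.

**Theorem 4.1 (Static Memory).** Let $0<\eta\le1$ and $r=r(\eta)<\infty$. Algorithm 1 has error $2\eta$, and hence
$$M_\infty(2\eta)\le r\lceil\log(B+1)\rceil.$$
The distribution of its state does not depend on the order of the tasks.

### 4.2 Identifying the Minimal Sufficient Information

We now construct a surrogate from the loss alone. Fix $\eta=1/q$. For a finite set $S\subset\mathcal Z$, let
$$\mathcal P(S)=\{\theta:\ \theta\text{ minimizes }L_\nu\text{ for some }\nu\ge0\text{ with }|\nu|\le2\text{ and }\nu(z)\ge\eta^8\text{ on }S\}.$$
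These are the models that are optimal for preferences which neglect no example in $S$.

Call $z$ *predictable* from $S=\{z_1,\dots,z_k\}$ if there are $c_0(z)\in\mathbb R$ and $c(z)\in\mathbb R^k$, with $\|c(z)\|_1\le q^2$, such that
$$\Bigl|\ell(\theta,z)-c_0(z)-\sum_{i=1}^k c_i(z)\ell(\theta,z_i)\Bigr|\le\eta\qquad\text{for all }\theta\in\mathcal P(S\cup\{z\}).\tag{3}$$
Members of $S$ are always predictable.

> **Algorithm 2: Greedy identification of the MSI**
>
> 1. Start with an empty set $S$ of *anchors*.
> 2. While some example is not predictable from $S$, add it to $S$.
> 3. Return the coefficient functions $c_0,c_1,\dots,c_{|S|}$ from (3).

**Theorem 4.2 (Universality of Upper-Bound Surrogates).** Let $q\ge64$ be a power of two and let $\eta=1/q$. Suppose that some learner with $M\le q$ bits has error $\eta^{40}$ on two tasks.

Then Algorithm 2 stops with at most $M/\log q+2$ anchors. After a constant is added to $c_0$, its outputs are the functions $c_i$ of a $6\eta$-tight surrogate. Consequently,
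$$r(6\eta)\le\frac{M}{\log q}+2\qquad\text{and}\qquad M_\infty(12\eta)\le4M+8\log q.$$

The proof in Appendix B has two parts. The first runs the unknown learner from one stored state on many possible second tasks. Integrating its responses reveals differences of optimal values. From these we decode $\log q$ bits about the first task for each anchor, which bounds the number of anchors.

The second part must overcome a weakness of (3): it says nothing about a model that was optimized without regard to $z$. We show that the predicted losses are nevertheless attainable by a mixture of models, simultaneously on all examples. This uses the memory bound a second time.

Algorithm 2 needs no access to the learner. When the loss is a finite table of rational numbers, membership in $\mathcal P(S)$ and predictability are linear programs. So is the computation of $w(\theta)$ and $p_\theta$ in (1) once the $c_i$ are known. The construction then takes time polynomial in the size of the table and in $\log q$.

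### 4.3 The Memory Required by a Loss

Together, Theorems 4.1 and 4.2 give, for all $\eta$ below a universal constant,
$$M_2(\eta^{41})\ge\min\Bigl\{(r(\eta)-2)\log\frac1\eta,\ \frac1\eta\Bigr\},\qquad M_\infty(2\eta)=O\Bigl(r(\eta)\log\frac{r(\eta)+1}{\eta}\Bigr).\tag{4}$$
When memory depends on accuracy through $\log(1/\varepsilon)$, the exponent 41 affects only constants.

**Corollary 4.3 (Characterization).** Let $M$ denote either $M_2$ or $M_\infty$.

1. $M(\varepsilon)=O(\log\frac1\varepsilon)$ if and only if $r(0)<\infty$. In that case, $r(0)$ real running averages recover an exact joint minimizer for any number of tasks.
2. For every $a>0$, $M(\varepsilon)=\Theta(\log^{a+1}\frac1\varepsilon)$ if and only if $r(\eta)=\Theta(\log^a\frac1\eta)$.
3. For a sequence of problems indexed by $d$, $M(\varepsilon)\le\mathrm{poly}(d,\log\frac1\varepsilon)$ if and only if $r(\eta)\le\mathrm{poly}(d,\log\frac1\eta)$.

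The term $1/\eta$ in (4) corresponds to replay. Suppose that $\mathcal W$ and $\mathcal Z$ are bounded Euclidean sets and that $\ell$ is Lipschitz. Keep $O(\varepsilon^{-2}\log\frac1\varepsilon)$ independent reservoir samples, rounded to precision $\varepsilon$, and minimize their loss over an $\varepsilon$-net of $\mathcal W$. Hoeffding's inequality gives
$$M_\infty(\varepsilon)=O\bigl(\varepsilon^{-2}\log^2\tfrac1\varepsilon\bigr).\tag{5}$$
For every such problem, the better of Algorithm 1 and random replay is therefore optimal, up to a polynomial change of accuracy, a constant factor and $O(\log\frac1\varepsilon)$ bits.

### 4.4 Separation at Low Accuracy

Call a method *task-local* if it summarizes each task using only that task, the counters and a shared seed, and then outputs any function of the summaries, the task sizes and the seed. This covers merging separately trained models, and merging per-task loss descriptions as in PMF-CL.

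**Theorem 4.4 (Exponential Separation).** For every $T\ge2$ there is a finite problem with the following properties.

1. $M_\infty(1/T)=O(T^7)$.
2. Every task-local method with error $1/16$ needs summaries of at least $2^T/(8T^2)$ bits.
3. $r(1/32)=\Omega(2^T/T^3)$.

Thus error of order $M^{-40}$ forces a small surrogate to exist, whereas error of order $M^{-1/7}$ does not. Sequential and simultaneous communication were already known to differ for promise problems (Feldman et al., 2010). Here the learner must minimize a bounded average loss on every dataset. The proof is in Appendix C.

## 5 Regression and Neural Networks

We consider two standard losses for a model class $f_\theta$, continuous in $\theta$.

- The *squared loss* is $(f_\theta(x)-y)^2/4$, with $f_\theta(x),y\in[-1,1]$.
- The *logistic loss* is $(\ln(1+e^{f_\theta(x)})-yf_\theta(x))/(R+1)$, with $|f_\theta|\le R$ and $y\in\{0,1\}$.

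In both cases, $\mathcal Z$ consists of all input–label pairs. Let $\rho(\delta)$ be the least rank of a function on $\mathcal W\times\mathcal Z$ that is uniformly within $\delta$ of $\ell$.

**Lemma 5.1 (Pareto Rank and Approximate Rank).** Every loss satisfies $r(2\delta)\le\rho(\delta)$. The squared and logistic losses also satisfy $\rho(C\sqrt\eta)\le r(\eta)+1$, where $C$ depends at most on $R$.

### 5.1 Memory for Standard Architectures

**Theorem 5.2 (Memory for Networks).** Let the inputs range over $[-1,1]^D$, and let all weights and biases range over $[-1,1]$. Fix any fully connected architecture with at least one hidden layer, and use squared loss for the networks. As $\varepsilon\to0$, both $M_2(\varepsilon)$ and $M_\infty(\varepsilon)$ satisfy the following bounds. The constants may depend on $D$ and on the architecture.

| Model | Memory in bits |
|---|---|
| Polynomial activations, output rescaled into $[-1,1]$ | $O(\log\frac1\varepsilon)$ |
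| Linear logistic regression | $\Theta(\log^{D+1}\frac1\varepsilon)$ |
| tanh at every unit, including the output | $\Theta(\log^{D+1}\frac1\varepsilon)$ |
| ReLU hidden units, output clipped to $[-1,1]$ | $\varepsilon^{-\Theta(1)}$ |

In the first three rows, Algorithm 1 attains the bound. For tanh networks, the exponent is determined by the input dimension and does not depend on depth or width.

### 5.2 Forgetting Beyond Basis-Function Regression

Nair et al. (2026) obtain exact learners for regression on fixed basis functions. The next result shows that any model class whose forgetting is much smaller than $1/M$ is approximately of this form.

**Theorem 5.3 (Fixed Features Are Necessary).** For every $\delta\in(0,1)$ there is $C=O(\delta^{-8})$ with the following property. Consider squared loss with any model class, and suppose that a two-task learner with $M\ge1$ bits has error at most $1/(CM)$.

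Then, for all finitely supported distributions $\sigma$ on inputs and $\omega$ on models, some linear space $V$ of functions satisfies $\dim V\le CM$ and
$$\mathbb E_{\theta\sim\omega}\ \min_{v\in V}\ \mathbb E_{x\sim\sigma}\bigl(f_\theta(x)-v(x)\bigr)^2\le\delta.$$

The conclusion bounds an approximate dimension of the kind studied by Kamath et al. (2020). For example, suppose that a network can express $k$ functions that are orthonormal under $\sigma$, such as the $2^D$ parities. Whatever else it can express, every learner with $1\le M\le ck$ bits has error at least $c/M$, for a universal $c>0$. The proofs for this section are in Appendix D.

## 6 Conclusion

At high accuracy, the information that a continual learner needs is a set of running averages, and their number is the Pareto rank. Upper-bound surrogates are therefore a universal method in this regime. Two tasks are essentially as hard as arbitrarily many, and order invariance costs essentially nothing.

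Our results concern bounded losses, worst-case task sequences and outputs within the model class. We have not optimized the exponent 40, and Theorem 4.4 leaves a wide range for the true threshold. It also remains open when a surrogate can be found efficiently for a loss given by a network rather than a table.

## A Analysis of the Iterative Update (Theorem 4.1)

By (1), $0\le u\le2$. Fix $\theta_0$. The functions $v_\theta=u(\theta,\cdot)-u(\theta_0,\cdot)$ form a bounded set whose span has dimension $r'\le r$. Choose a basis $v_{\theta_1},\dots,v_{\theta_{r'}}$ whose absolute determinant is at least half the supremum over all such choices. Cramer's rule gives $v_\theta=\sum_i a_i(\theta)v_{\theta_i}$ with $|a_i|\le2$. Setting $\phi_i=(v_{\theta_i}+2)/4$, and padding with zero coefficients, gives (2).

View $m_i$ as the number of ones among $B$ bits. Step 2 replaces each bit independently, with probability $\alpha$, by a fresh Bernoulli$(y_i)$ bit. By induction, the counters are independent and
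$$m_i\sim\mathrm{Bin}(B,\mathbb E_\mu\phi_i),$$
where $\mu$ is the pooled distribution. This proves order invariance.

Let $\Delta$ be the supremum over $\theta$ of the absolute difference between the objective in Step 3 and $\mathbb E_\mu v_\theta$. Then
$$\mathbb E\Delta\le8\sum_i\mathbb E\bigl|m_i/B-\mathbb E_\mu\phi_i\bigr|\le4r/\sqrt B\le\eta/4.$$
If $r=0$, no state is needed and $\Delta=0$. For a minimizer $\theta^\star$ of $L_\mu$, (1) gives
$$\mathbb E_\mu\ell(p_{\hat\theta},\cdot)\le\mathbb E_\mu u(\hat\theta,\cdot)\le\mathbb E_\mu u(\theta^\star,\cdot)+2\Delta+\frac\eta2\le\Phi(\mu)+2\Delta+\frac{3\eta}2.$$
Taking expectations proves the theorem. ∎

## B Analysis of the MSI (Theorem 4.2)

We use two immediate facts. For $\nu,\sigma\ge0$,
$$0\le\Phi(\nu+\sigma)-\Phi(\nu)\le|\sigma|.\tag{6}$$
If $\theta$ minimizes $L_\nu$ and $\theta'$ minimizes $L_{\nu'}$, then
$$L_{\nu'-\nu}(\theta')\le\Phi(\nu')-\Phi(\nu)\le L_{\nu'-\nu}(\theta).\tag{7}$$

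### B.1 Reading Optimal Values from a Learner

**Lemma B.1.** Fix a two-task learner with error $\varepsilon\in(0,1/36]$ and a finite set $\mathcal Z_0\subset\mathcal Z$. Let $\mathcal X$ be a finite family of nonzero measures $x\ge0$ on $\mathcal Z_0$, with rational weights and mass at most 1.

There is an integer $Q$ with the following property. Present $x\in\mathcal X$ as the first task, using $Qx(z)$ copies of each $z$. For all nonzero $\nu_0,\nu_1\ge0$ on $\mathcal Z_0$ of mass at most 4, there is a function $R(\nu_0,\nu_1)$ of the state, the seed and $|x|$ such that, for every $x\in\mathcal X$,
$$\mathbb E\bigl|R(\nu_0,\nu_1)-\Phi(x+\nu_1)+\Phi(x+\nu_0)\bigr|\le16\sqrt\varepsilon.$$

*Proof.* Take a common denominator $Q\ge2|\mathcal Z_0|/\varepsilon$. Present a measure $\nu$ as the second task using $\lceil Q\nu(z)\rceil$ copies of each $z$. The rounding adds mass at most $\varepsilon/2$, so the output $\theta$ satisfies
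$$\mathbb E[L_{x+\nu}(\theta)-\Phi(x+\nu)]\le(5+\varepsilon/2)\varepsilon+\varepsilon/2\le6\varepsilon.$$

Let $m=\lceil\varepsilon^{-1/2}\rceil$, $\nu_t=(1-t)\nu_0+t\nu_1$ and $h(t)=\Phi(x+\nu_t)$. From the same state, run the learner on $\nu_{i/m}$ for each $i=0,\dots,m$. Call the outputs $\theta_i$, and put
$$e_i=L_{x+\nu_{i/m}}(\theta_i)-h(i/m)\ge0,\qquad d_i=L_{\nu_1-\nu_0}(\theta_i)\in[-4,4].$$
The numbers $d_i$ can be computed without knowing $x$. Evaluating each output at the neighbouring grid point gives
$$\frac{d_{i+1}}m-e_{i+1}\le h\Bigl(\frac{i+1}m\Bigr)-h\Bigl(\frac im\Bigr)\le\frac{d_i}m+e_i.$$
Set $R=\frac1m\sum_{i<m}d_i$. Summing over $i$ gives $|R-h(1)+h(0)|\le8/m+\sum_{i=0}^m e_i$. The expectation is at most $8/m+6(m+1)\varepsilon\le16\sqrt\varepsilon$. ∎

### B.2 Bounding the Number of Anchors

Let $K=\lfloor M/\log q\rfloor+3$. Since $M\le q$ and $q\ge64$, we have $K\le q/4$. Suppose, for a contradiction, that Algorithm 2 selects $z_1,\dots,z_K$ in this order. We identify vectors with signed measures on these anchors. Set
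$$\lambda=\eta^{10},\qquad s=\eta^{12},\qquad a=\eta^{17},\qquad\mathcal X=\{a,2a,\dots,qa\}^K.$$
Every $x\in\mathcal X$ has $|x|\le q^2a/4$. We will decode $x$ from the learner's state, one coordinate at a time, starting with $x_K$.

Fix $j$ and write $x=y+\zeta$, where $y$ holds the first $j$ coordinates and $\zeta$ holds the rest. The objects chosen in Steps 1 and 2 depend on $j$ and $\zeta$, but not on $y$.

**Step 1: Smoothing.** Let $\xi$ be uniform on $[0,s]^j$. For $\nu\ge0$, define $\Psi(\nu)=\mathbb E_\xi\Phi(\nu+\zeta+\xi)$. Since $qa\le s$, (6) gives
$$0\le\Psi-\Phi\le Ks.$$
The function $\Psi$ is continuously differentiable in the weights of $z_1,\dots,z_j$, with partial derivatives
$$g_i(\nu)=\frac1s\,\mathbb E\bigl[\Phi(\nu+\zeta+\xi^{i\leftarrow s})-\Phi(\nu+\zeta+\xi^{i\leftarrow0})\bigr]\in[0,1].$$
Here $\xi^{i\leftarrow b}$ is $\xi$ with coordinate $i$ set to $b$. By (6), $|g_i(\nu+y')-g_i(\nu)|\le|y'|/s$ for all $y'\ge0$. Integrating along a segment gives
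$$\bigl|\Psi(\nu+y)-\Psi(\nu)-\langle g(\nu),y\rangle\bigr|\le\frac{|y|^2}{2s}.\tag{8}$$

**Step 2: Isolating coordinate $j$.** Let $\Gamma\subset\mathbb R^j$ be the convex hull of the vectors $g(\nu_+)-g(\nu_-)$, over all $\nu_\pm\ge0$ of mass at most 3. We claim that some $\gamma\in\Gamma$ satisfies
$$\gamma_j\ge\eta+q^2\max_{i<j}|\gamma_i|,\tag{9}$$
where an empty maximum is zero.

Take $c\in\mathbb R^{j-1}$ with $\|c\|_1\le q^2$, and put $v=(-c,1)$. Since $z_j$ was not predictable, there are $\theta,\theta'\in\mathcal P(\{z_1,\dots,z_j\})$ with
$$L_v(\theta)-L_v(\theta')>2\eta.$$
Otherwise, the midpoint of the range of $L_v$ on this set would serve as $c_0$ in (3).

Let $\nu$ and $\nu'$ be measures witnessing these two memberships. Since $\lambda\|v\|_\infty\le\eta^8$, the measures $\nu-\lambda v$ and $\nu'+\lambda v$ are nonnegative. Their masses are at most 3. By (7),
$$\lambda L_v(\theta)\le\Phi(\nu)-\Phi(\nu-\lambda v),\qquad\lambda L_v(\theta')\ge\Phi(\nu'+\lambda v)-\Phi(\nu').$$
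Replacing $\Phi$ by $\Psi$ changes each right-hand side by at most $Ks\le\lambda\eta/4$. The mean value theorem on the two segments then gives an element $\gamma\in\Gamma$ with $\langle\gamma,v\rangle\ge3\eta/2$.

This holds for every $c$. The minimax theorem, applied to the $\ell_1$ ball and the closure of $\Gamma$, yields
$$\sup_{\gamma\in\Gamma}\Bigl(\gamma_j-q^2\max_{i<j}|\gamma_i|\Bigr)\ge\frac{3\eta}2.$$
This proves (9).

**Step 3: Decoding coordinate $j$.** Write $\gamma=\mathbb E[g(\nu_+)-g(\nu_-)]$ for a random pair $(\nu_+,\nu_-)$ with finitely many values. There are finitely many choices of $(j,\zeta)$. Hence all the measures involved are supported on one finite set $\mathcal Z_0$, and Lemma B.1 applies with a single $Q$.

Average $R(\nu_-+\xi,\nu_++\xi)$ over $(\nu_+,\nu_-,\xi)$, and subtract the known number $\mathbb E[\Psi(\nu_+)-\Psi(\nu_-)]$. Call the result $H$. By Lemma B.1 and (8),
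$$|H-\langle\gamma,y\rangle|\le|y|^2/s+E,\qquad\text{where }E\ge0\text{ and }\mathbb E_{\rm seed}E\le16\eta^{20}.$$
By Markov's inequality, $E\le\eta a/8$ except with probability $128\eta^2$. When this bound holds, (9) gives
$$\Bigl|\frac H{\gamma_j}-x_j\Bigr|\le\frac{|y|}{q^2}+\frac{|y|^2}{s\eta}+\frac E\eta\le\frac a4+\frac a{16}+\frac a8<\frac a2.$$
Rounding $H/\gamma_j$ to the nearest multiple of $a$ therefore recovers $x_j$.

**Step 4: Counting.** Fix $x$. With probability at least $1-128K\eta^2\ge1/2$, all $K$ rules succeed when each is given the true later coordinates. In that event, applying them in the order $j=K,\dots,1$ recovers $x$.

For a fixed seed, this decoder sees only the state and $|x|$, which together take at most $2^MKq$ values. Averaging over $x\in\mathcal X$ gives
$$q^K/2\le2^MKq\le2^Mq^2/4.$$
This contradicts $K-2>M/\log q$. Hence Algorithm 2 stops with $k\le K-1\le M/\log q+2$ anchors.

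### B.3 Constructing the Surrogate

Let $S=\{z_1,\dots,z_k\}$ be the final set of anchors. Define
$$b(\theta)=(\ell(\theta,z_i))_{i\le k},\qquad\tilde\ell(w,z)=c_0(z)+\langle c(z),w\rangle,\qquad\pi=2\eta^2\sum_{i\le k}\delta_{z_i}.$$
Note that $|\pi|\le\eta/2$. For each probability measure $\mu$, choose a minimizer $\theta_\mu$ of $L_{\mu+\pi}$. Let $G\subset[0,1]^k$ be the closed convex hull of all the vectors $b(\theta_\mu)$.

**Lemma B.2 (Tightness).** For each $\theta\in\mathcal W$ there is $w(\theta)\in G$ such that $\tilde\ell(w(\theta),z)\le\ell(\theta,z)+2\eta$ for all $z$.

*Proof.* Fix $\mu$ and $z$. The measure $\mu+\pi+\eta^8(\delta_z-c(z))$ is nonnegative and has mass at most 2. It gives weight at least $\eta^8$ to each point of $S\cup\{z\}$. A minimizer $\theta'$ of its loss therefore satisfies (3). By (7),
$$\ell(\theta_\mu,z)-\tilde\ell(b(\theta_\mu),z)\ge\ell(\theta',z)-\tilde\ell(b(\theta'),z)\ge-\eta.$$
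Also, $L_\mu(\theta_\mu)\le\Phi(\mu+\pi)\le\Phi(\mu)+\eta$. For every $\theta$ and $\mu$, it follows that
$$\min_{w\in G}\ \mathbb E_{z\sim\mu}\bigl[\tilde\ell(w,z)-\ell(\theta,z)\bigr]\le2\eta.$$
For any finite set of examples, the minimax theorem gives one $w\in G$ that satisfies the required inequality on that set. Compactness of $G$ gives one that satisfies it on all of $\mathcal Z$. ∎

**Lemma B.3 (No Underestimation on Small Datasets).** If $w\in G$ and $\sigma$ is the empirical distribution of $n=q^3$ examples, then $\mathbb E_\sigma\tilde\ell(w,\cdot)\ge\Phi(\sigma)-2\eta$.

*Proof.* The left-hand side is affine in $w$, so we may assume that $w=b(\theta_\mu)$. Put $\bar c=\mathbb E_\sigma c(z)$ and
$$\nu'=\mu+\pi+\eta^5\sigma+\eta^4\bar c.$$
Since $\eta^4\|\bar c\|_1\le\eta^2$, this measure is nonnegative and has mass at most 2. It gives weight at least $\eta^8$ to each anchor and to each point in the support of $\sigma$.

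A minimizer $\theta'$ of $L_{\nu'}$ therefore satisfies (3) at every point of that support. Hence
$$\mathbb E_\sigma\tilde\ell(b(\theta'),\cdot)\ge L_\sigma(\theta')-\eta\ge\Phi(\sigma)-\eta.$$
By (7),
$$\eta^4\langle\bar c,b(\theta')-w\rangle\le\eta^5\bigl(L_\sigma(\theta_\mu)-L_\sigma(\theta')\bigr)\le\eta^5.$$
Replacing $b(\theta')$ by $w$ thus lowers the average by at most $\eta$. ∎

**Lemma B.4 (Attainability).** For each $w\in G$ there is a distribution $p$ on $\mathcal W$ such that $\ell(p,z)\le\tilde\ell(w,z)+4\eta$ for all $z$.

*Proof.* We first build a prior from the learner. Fix a second task consisting of one example. Let $P$ be the law of the output on this task when $N_1=n=q^3$ and the state is uniform on $\{0,1\}^M$, independently of the seed.

Now give the learner an actual first task of $n$ examples, with empirical distribution $\sigma$. The law of its final output is at most $2^MP$. Its expected value of $L_\sigma-\Phi(\sigma)$ is at most $\eta^{40}+2/n\le\eta/2$. By Markov's inequality,
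$$P\{\theta:L_\sigma(\theta)\le\Phi(\sigma)+\eta\}\ge2^{-M-1}\qquad\text{for every such }\sigma.\tag{10}$$

Suppose that the lemma fails for $w$. For $t=1,\dots,n$, define
$$p_t(d\theta)\propto\exp\Bigl(-\eta\sum_{i<t}\ell(\theta,z'_i)\Bigr)P(d\theta),$$
and choose $z'_t$ with $\ell(p_t,z'_t)>\tilde\ell(w,z'_t)+4\eta$. Let $\sigma$ be the empirical distribution of these examples. Hoeffding's lemma, applied at each step, and (10) give
$$-\eta n(\Phi(\sigma)+\eta)-(M+1)\ln2\ \le\ \ln\mathbb E_Pe^{-\eta nL_\sigma}\ \le\ -\eta\sum_t\ell(p_t,z'_t)+\frac{n\eta^2}8.$$
Since $M\le q$, it follows that
$$\frac1n\sum_t\ell(p_t,z'_t)\le\Phi(\sigma)+\frac{9\eta}8+\frac{(q+1)\ln2}{q^2}\le\Phi(\sigma)+2\eta.$$
By the choice of the $z'_t$ and Lemma B.3, the left-hand side exceeds $\Phi(\sigma)+2\eta$. This is a contradiction. ∎

**Proof of Theorem 4.2.** By Lemmas B.2 and B.4, the function
$$u(\theta,z)=\tilde\ell(w(\theta),z)+4\eta$$
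is a $6\eta$-tight surrogate of rank $k\le M/\log q+2$. Apply Theorem 4.1 at accuracy $6\eta$. Since $k\le q/4$, we have $B+1\le q^4$. The memory is therefore at most $4k\log q\le4M+8\log q$. ∎

## C Memory Analysis

### C.1 Proof of (4) and Corollary 4.3

The upper bound in (4) is Theorem 4.1. For the lower bound, let $\eta\le12^{-40}$ and choose a power of two $q\in[6/\eta,12/\eta)$. Then $\eta^{41}\le q^{-40}$. If $M_2(\eta^{41})>q$, the bound holds. Otherwise, Theorem 4.2 gives
$$r(\eta)\le r(6/q)\le M_2(\eta^{41})/\log q+2.$$

Part 2 of the corollary and the "if" directions of Parts 1 and 3 follow directly from (4). For the other direction of Part 3, apply (4) at $\eta'=\min\{\eta,(Cd)^{-C}\}$. For a sufficiently large constant $C$, we have $M_2(\eta'^{41})<1/\eta'$. Hence $r(\eta)\le r(\eta')\le\mathrm{poly}(d,\log\frac1\eta)$.

Finally, suppose that $M_2(\varepsilon)=O(\log\frac1\varepsilon)$. By (4), $r(\eta)$ is bounded by a fixed integer $r$ as $\eta\to0$. The surrogates take values in $[0,2]$, and the distributions on $\mathcal W$ form a weakly compact set. Tychonoff's theorem gives a pointwise cluster point $(u,p)$, which satisfies (1) with $\eta=0$. All minors of order $r+1$ of $u(\theta,z)-u(\theta_0,z)$ vanish in the limit, so $r(0)\le r$.

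For a $0$-tight surrogate, (1) shows that $\mathbb E_\mu u(\theta,\cdot)$ attains its minimum, which equals $\Phi(\mu)$. The averages of its features determine a minimizer $\hat\theta$. A draw from $p_{\hat\theta}$ then minimizes $L_\mu$ almost surely. ∎

### C.2 Proof of Theorem 4.4

**The problem.** Let $\mathbb F$ be the field with $2^T$ elements, and fix a set $\mathcal T\subset\mathbb F$ of $T$ *types*. An example is $z=(t,a,\tau)$, where $t\in\mathcal T$, $a\in\mathbb F$ and $\tau:\mathbb F\to\{0,1\}$. A model is $\theta=(u,v,b,J)$, where $u,v\in\mathbb F$, $b\in\{0,1\}$ and $J\subseteq\mathcal T$.

Say that $\theta$ *fits* $z$ if $a=v+tu$ and $\tau(u)=b$. Define
$$2\ell(\theta,z)=|J|/T+\mathbf 1\{t\notin J\text{ and }\theta\text{ does not fit }z\}.$$
Thus a model can ignore a whole type at cost $1/(2T)$.

**A sequential learner.** Keep $B=32T^3$ slots. The $n$-th example of the stream replaces each slot independently with probability $1/n$, with the slots processed in order. At any time, the stored examples are independent draws from the pooled data.

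When $(t,a,\tau)$ enters a slot, record $(t,a)$. For each other occupied slot with entries $(t',a')$ and $t'\ne t$, also record $(u,\tau(u))$ at $u=(a-a')/(t-t')$. This takes $O(B^2T)=O(T^7)$ bits in total.

Define $\hat\ell\ge\ell$ on the stored examples by counting a fit only if the relevant value $\tau(u)$ was recorded. Output a minimizer of the average of $\hat\ell$.

Fix $\theta$. Among the stored examples with $a=v+tu$, let $t_0$ be the type of the one stored first, if there is one. Every such example of another type has $\tau(u)$ recorded. Adding $t_0$ to $J$ therefore gives a model $\theta'$ with $\hat\ell(\theta',z)\le\ell(\theta,z)+1/(2T)$ on all stored examples. If there is no such example, $\theta'=\theta$ has this property.

Since $|\mathcal W|=2^{3T+1}$, Hoeffding's maximal inequality bounds the expected uniform sampling error of $\ell$ by $\sqrt{2T/B}=1/(4T)$. The learner's error is at most $1/(2T)+2/(4T)=1/T$.

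**Task-local methods.** Draw $u,v,b$ independently and uniformly. For each $t\in\mathcal T$, create a task with the single example $(t,v+tu,\tau_t)$. The tables $\tau_t$ are independent and uniform subject to $\tau_t(u)=b$.

The optimal loss is zero. A model with the wrong triple $(u,v,b)$ fits at most one example, so its loss is at least $(1-1/T)/2\ge1/4$. A method with error $1/16$ therefore recovers $b$ with probability at least $3/4$.

Reveal $u$, $v$ and the seed to the decoder. Given these and $b$, the summaries are independent. Let $d_t$ be the total variation distance between the laws of summary $t$ for $b=0$ and $b=1$. Success probability $3/4$ requires $\sum_t\mathbb Ed_t\ge1/2$.

For fixed $t$, the variables $a_t=v+tu$, $u$ and $\tau_t$ are independent and uniform. Given $a_t$ and the seed, an $M$-bit summary $Y$ satisfies $\sum_{u'}I(\tau_t(u');Y)\le M\ln2$ in nats, because the entries of the table are independent. Pinsker's inequality gives $\mathbb Ed_t^2\le2M/2^T$. Hence $T\sqrt{2M/2^T}\ge1/2$, which proves Part 2.

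For Part 3, put $r=r(1/32)$. Rounding the task means of the features in (2) gives a task-local method with error $1/16$ and $O(r\log(r+1))$ bits per summary. Part 2 then gives $r=\Omega(2^T/T^3)$. ∎

## D Proofs for Regression and Neural Networks

### D.1 Proof of Lemma 5.1

Adding $\delta$ to a uniform $\delta$-approximation gives a $2\delta$-tight surrogate, with $p_\theta$ the point mass at $\theta$.

Conversely, take an $\eta$-tight surrogate and fix $\theta$ and $x$. For squared loss, apply (1) with $y=f_\theta(x)$. For logistic loss, average (1) over $y$ with $\Pr(y=1)=1/(1+e^{-f_\theta(x)})$. In each case, the resulting loss is a strongly convex function of the prediction on its bounded range, and is minimized at $f_\theta(x)$. Therefore
$$\mathbb E_{\theta'\sim p_\theta}\bigl(f_{\theta'}(x)-f_\theta(x)\bigr)^2=O(\eta).$$
Both losses are Lipschitz in the prediction, so $\ell(p_\theta,z)\ge\ell(\theta,z)-O(\sqrt\eta)$ for every $z$. By (1), $u$ is uniformly within $O(\sqrt\eta)$ of $\ell$. Its ordinary rank is at most $r(\eta)+1$. ∎

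### D.2 Proof of Theorem 5.2

For polynomial activations, the loss is a polynomial of bounded degree in $\theta$. Hence $r(0)<\infty$, and Corollary 4.3 applies.

For the analytic models, let $I_m$ denote tensor Chebyshev interpolation on a cube, with degree $m\ge1$ in each variable. We use two classical facts (Trefethen, 2013, applied coordinatewise). The constants depend on the dimension and the neighbourhood.

- If $F$ is holomorphic and bounded by 1 on a complex neighbourhood of the cube, then $|F-I_mF|\le Ce^{-cm}$ on a smaller complex neighbourhood.
- For any bounded $E$ on the cube, the monomial coefficients of $I_mE$ have absolute value at most $C^m\sup|E|$.

**Upper bound.** By compactness, the functions $f_\theta$ and $f_\theta^2$ of a tanh network are holomorphic and uniformly bounded on one complex neighbourhood of the input cube. The same holds for $\ln(1+e^{f_\theta})$ in linear logistic regression. Interpolation in $x$ gives $\rho(\delta)=O(\log^D\frac1\delta)$.

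**Lower bound.** Let $\psi$ be real analytic on $\mathbb R$. Suppose that its Taylor coefficients at zero satisfy $|\psi_k|\ge c_1^k$ for all positive $k$ of one parity, where $0<c_1<1$. We claim that every uniform $\delta$-approximation $A$ of $\psi(w^\top x)$ on $[-1,1]^{2D}$ has rank $\Omega(\log^D\frac1\delta)$.

Let $J$ be the set of multi-indices $\alpha\in\mathbb N^D$ with $1\le|\alpha|\le n$ and $|\alpha|$ of that parity. Then $|J|=\Theta(n^D)$. The coefficients of $w^\alpha x^\beta$ in $\psi(w^\top x)$, for $\alpha,\beta\in J$, form a diagonal matrix. Its diagonal entries $\psi_{|\alpha|}|\alpha|!/\alpha!$ have absolute value at least $c_1^n$.

The corresponding coefficient matrix of $I_mA$ has rank at most that of $A$, since interpolation acts separately on $w$ and $x$. By the two facts and Cauchy's estimate, the matrices differ entrywise by at most $C^m\delta+C^ne^{-cm}$.

Take $m=C'n$ with $C'$ a large integer, and then $n=\lfloor c'\log\frac1\delta\rfloor$ with $c'$ small. The difference is now below $c_1^n/|J|$. The second matrix is diagonally dominant and hence nonsingular, which proves the claim.

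For squared loss,
$$f_\theta(x)=\ell(\theta,(x,-1))-\ell(\theta,(x,1)),\tag{11}$$
so $f$ has a $2\delta$-approximation of rank at most $\rho(\delta)$.

Using a single path of units, a tanh network expresses $\psi(w^\top x)$ with $\psi$ an iterate of $\tanh$. The absolute Taylor coefficients of $\psi$ are those of the same iterate of $\tan$. These dominate the coefficients of $\tan$, which are at least $(2/\pi)^{k+1}$ for odd $k$. For logistic regression, take $y=0$ and $\psi(t)=\ln(1+e^t)$. Since $\psi'(t)=(1+\tanh(t/2))/2$, the hypothesis holds for even $k$.

In both cases $\rho(\delta)=\Theta(\log^D\frac1\delta)$. Lemma 5.1 and Corollary 4.3 give the stated memory.

**ReLU networks.** The network expresses $\max(0,x_1-b)$ for $b\in[0,1]$. Take second differences in $x_1$, with step $1/k$, at $x_1=i/k$ and $b=j/k$ for $1\le i,j<k$. The result is $1/k$ times the identity matrix.

By (11), some matrix of rank at most $\rho(\delta)$ is entrywise within $8\delta$ of it. That matrix is nonsingular when $8\delta k^2<1$. Hence $\rho(\delta)=\Omega(\delta^{-1/2})$, and Lemma 5.1 gives $r(\eta)=\Omega(\eta^{-1/4})$. The result follows from (4) and (5). ∎

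### D.3 Proof of Theorem 5.3

Let the learner have error $\varepsilon\in(0,1/36]$. Fix inputs $x_1,\dots,x_n$, a rational $\alpha\in(0,1)$ and an integer $1\le m<n$. Identify functions with their vectors of values, and write $\|v\|_n^2=\frac1n\sum_iv_i^2$. All implicit constants below are universal.

**Optimal values encode the models.** For uniform $\xi\in\{\pm1\}^n$, put
$$\mu_\xi=\frac\alpha n\sum_i\delta_{(x_i,\xi_i)},\qquad\nu_\theta=\frac1n\sum_i\delta_{(x_i,f_\theta(x_i))},\qquad H_\theta(\xi)=\Phi(\mu_\xi+\nu_\theta).$$
Let $g(\xi)$ be the prediction vector of a minimizer. Comparison with $\theta$ gives $\|g(\xi)-f_\theta\|_n^2\le4\alpha$. By (7) and (11),
$$g_i(\xi^{i\leftarrow-1})\le\frac n\alpha\bigl[H_\theta(\xi^{i\leftarrow-1})-H_\theta(\xi^{i\leftarrow1})\bigr]\le g_i(\xi^{i\leftarrow1}).$$
The expectation of the middle term is coordinate $i$ of $h_\theta=-\frac{2n}\alpha\mathbb E[H_\theta(\xi)\xi]$. Consequently,
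$$\|h_\theta-f_\theta\|_n^2\le2\,\mathbb E\|g(\xi)-f_\theta\|_n^2\le8\alpha.\tag{12}$$

**The state nearly determines these values.** Fix $\theta_0$, and let $U$ be $-\frac{2\sqrt n}\alpha(H_\theta-H_{\theta_0})$ minus its mean. Then
$$\mathbb E[U\xi]=(h_\theta-h_{\theta_0})/\sqrt n.$$
Changing one sign changes $U$ by at most $4/\sqrt n$. The bounded-differences inequality gives $\|U\|_{L^4}=O(1)$.

Let $Y$ consist of the seed and the state after the first task $\mu_\xi$, and put $\hat U=\mathbb E[U\mid Y]$. The mass of $\mu_\xi$ is constant. For $\theta$ in the support of $\omega$, Lemma B.1 therefore approximates $U$ by a function of $Y$, with $L^1$ error $32\sqrt{\varepsilon n}/\alpha$. The conditional expectation has at most twice this error. By Hölder's inequality,
$$\|U-\hat U\|_{L^2}^2\le\|U-\hat U\|_{L^1}^{2/3}\|U-\hat U\|_{L^4}^{4/3}=O\bigl((\varepsilon n/\alpha^2)^{1/3}\bigr).$$

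**The state sees few directions.** Put $\hat\xi=\mathbb E[\xi\mid Y]$. Pinsker's inequality and the independence of the signs give
$$\mathbb E\|\hat\xi\|_2^2\le2\sum_iI(\xi_i;Y)\le2M.$$
Let $V_0$ be spanned by the top $m$ eigenvectors of $\mathbb E[\hat\xi\hat\xi^\top]$. This space does not depend on $\theta$. For every Euclidean unit vector $v\perp V_0$,
$$\langle v,\mathbb E[U\xi]\rangle=\mathbb E[(U-\hat U)\langle v,\xi\rangle]+\mathbb E[\hat U\langle v,\hat\xi\rangle]\le\|U-\hat U\|_{L^2}+O(\sqrt{M/m}).$$
Combining this with (12), the squared $\|\cdot\|_n$-distance from each $f_\theta$ to $V_0+\mathrm{span}(f_{\theta_0})$ is at most
$$\beta=O\bigl(\alpha+M/m+(\varepsilon n/\alpha^2)^{1/3}\bigr).$$

**From the sample to $\sigma$.** Draw the $x_i$ independently from $\sigma$. The vector $(\sqrt{\omega(\theta)}f_\theta(x))_\theta$ has norm at most 1. Let $\Sigma$ and $\hat\Sigma$ be its population and sample second-moment matrices.

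By the Eckart–Young theorem, the least mean-square error of a function space of dimension $m+1$ is
$$\operatorname{tr}\Sigma-\max_\Pi\operatorname{tr}(\Pi\Sigma),$$
where $\Pi$ ranges over orthogonal projections of rank at most $m+1$. We have shown that the same quantity for $\hat\Sigma$ is always at most $\beta$. Moreover, $\mathbb E\operatorname{tr}\hat\Sigma=\operatorname{tr}\Sigma$ and $\mathbb E\|\hat\Sigma-\Sigma\|_F\le n^{-1/2}$. The population error is therefore at most $\beta+\sqrt{(m+1)/n}$.

Choose $\alpha\asymp\delta$, then $m\asymp M/\delta$, then $n\asymp M/\delta^3$, and finally $\varepsilon\asymp\delta^8/M$. With suitable constants, the error is at most $\delta$. ∎
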